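# On the price of causality under moving output constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-based controllers enforce time-varying output constraints without knowing how the constraints will move. This article determines how much control effort that ignorance costs. We consider a known strict feedback system of order $n\ge2$ whose output must stay in a bounded polytope with fixed facet normals and with offsets bounded in $\mathcal C^n$. Effort is the peak of $y^{(n)}$, or of the input under a growth condition. Let $U^*$ be the least effort with which a planner that knows the whole future keeps a margin $\varepsilon$ from a given initial state. We construct a controller with preview $T\ge0$ that keeps the margin $\varepsilon/2$ from the same state with effort at most $C(U^*+\tau^{2-n})$, where $\tau=\min\{1,T+\varepsilon^{1/n}\}$. The constant depends only on $n$ and the normals. For $n\ge3$, the term $\tau^{2-n}$ has the optimal order as $\tau\to0$ if and only if the cone of nonnegative linear relations among the normals is not simplicial. Intervals and boxes are simplicial, while two upper and two lower bounds on a scalar output are not.

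## I. Introduction

Barrier Lyapunov functions (BLFs) turn a bound on the output into a bound on a Lyapunov function. A logarithmic BLF was combined with backstepping in [1], and asymmetric bounds were handled in [2] by switching between two such functions. Recently, Rayabagi, Kumar, Pal and Mukherjee [3] removed the switching with one weighted sum of logarithms, so that a single smooth design serves every system order and every degree of asymmetry. They also observed that the resulting input can become very large. Their setting has two constant bounds, and a smooth admissible reference is given in advance.

In applications the bounds move, there are more than two of them, and an admissible reference has to be found online. Moving bounds were treated with BLFs in [4] and are the subject of funnel control [5]. Coupled moving constraints were merged into one smooth constraint in [6], while [9] and [10] track the minimizer of a time-varying objective. Input limits have been met by restricting the initial state [7] or by widening the constraints online [8]. These designs use only the present constraints and their derivatives. When one of them demands a large input, its analysis does not reveal whether the cause is the task, the design, or the lack of foresight. It is therefore unclear whether the independence of the order achieved in [3] can survive, with moderate effort, beyond two fixed bounds.

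The value of preview has been studied for discrete-time safety control [11] and linear-quadratic control [12]. Convex body chasing [13] compares online and offline path lengths, which are first-order costs. High-order smooth selections from convex sets are studied in [14] and [15], with all data known beforehand. We are not aware of a sharp comparison between causal and clairvoyant control under hard moving constraints at higher order. We give one for known plants and for polytopes with fixed normals and offsets bounded in $\mathcal C^n$. The contributions are as follows.

1. Starting from the logarithmic barrier, we design a controller with preview $T$ whose effort is at most $C(U^*+\tau^{2-n})$ on every feasible task. The constant does not depend on the initial state, the margin, or the width and asymmetry of the polytope. For $n=2$ the bound is $C(U^*+1)$, with no preview.
2. For $n\ge3$, non-simplicial normals and small $\tau$, we show that every controller needs an effort of order at least $\tau^{2-n}$ on some task with $U^*\le1$. This can be forced at an arbitrarily late time.
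3. For simplicial normals, we show that the loss is of strictly smaller order when $n\ge3$ and can be confined to an initial transient. The interval of [3] belongs to this class.

## II. Preliminaries and Problem Formulation

### A. System description

Consider the system
$$
\begin{aligned}
\dot x_i&=f_i(x_1,\dots,x_i)+G_i(x_1,\dots,x_i)x_{i+1},\quad 1\le i<n,\\
\dot x_n&=f_n(x)+G_n(x)u,\qquad y=x_1,
\end{aligned}\tag{1}
$$
with $n\ge2$ and $x_i,u\in\mathbb R^m$. The functions $f_i,G_i$ are known and smooth, and each $G_i$ is everywhere invertible. Then $\xi=(y,\dot y,\dots,y^{(n-1)})$ is a global coordinate system, in which
$$y^{(n)}=F(\xi)+G(\xi)u\tag{2}$$
with $G$ invertible. A *trajectory* is a function $y$ whose $(n-1)$th derivative is locally Lipschitz. By (2), choosing a locally bounded input amounts to choosing a trajectory.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_J$ for its essential supremum over $J$, omitting $J=[0,\infty)$. The *effort* of $y$ is $\|y^{(n)}\|$. The input $u$ is treated in Corollary 2. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones.

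The output must lie in
$$K(t)=\{y: h(t,y)\ge0\},\qquad h(t,y)=b(t)-Ay\in\mathbb R^N.$$
A prescribed bound on a scalar tracking error, for example, contributes two rows.

**Assumption 1.** The rows $a_i^\top$ of $A$ are constant unit vectors, and $Ay\le0$ only for $y=0$.

Thus $A$ has rank $m$, and $|y|\le C\max_i a_i^\top y$ for all $y$.

**Assumption 2.** The function $b$ is $\mathcal C^n$ on $\mathbb R$, with $|b_i^{(k)}|\le1$ for $0\le k\le n$, and $K(t)$ has nonempty interior for every $t\in\mathbb R$.

Any other bound on the derivatives reduces to $1$ by scaling $y$. Fix $\varepsilon\in(0,1/2]$ and $T\ge0$, and put
$$\tau=\min\{1,\,T+\varepsilon^{1/n}\}.$$

**Definition 1.** A trajectory has *margin* $\varepsilon$ if $h(t,y(t))\ge\varepsilon\mathbf 1$ on its domain. Let $U^*(\xi_0,b)$ be the infimum of the effort over trajectories on $[0,\infty)$ with initial state $\xi_0$ and margin $\varepsilon$. A *task* is a pair $(\xi_0,b)$ satisfying Assumption 2 with $U^*<\infty$.

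**Definition 2.** A *controller with preview $T$* assigns to each task a trajectory with initial state $\xi_0$ and $y(t)\in K(t)$ for $t\ge0$. Its restriction to $[0,t]$ may depend only on $\xi_0$ and on the restriction of $b$ to $(-\infty,t+T]$.

The controller may know $A,n,\varepsilon,T$, but it is not told $U^*$. Deterministic static, dynamic and predictive feedback laws are all covered. Laws that use only $b(t)$ and its derivatives have $T=0$.

**Definition 3.** Let $\Lambda=\{\lambda\ge0:A^\top\lambda=0\}$. By Assumption 1 and Stiemke's alternative, $\Lambda$ contains a strictly positive vector, so its dimension is $N-m$. The matrix $A$ is *simplicial* if $\Lambda$ has exactly $N-m$ extreme rays.

Throughout, $C$ denotes positive constants that depend only on $A$ and $n$. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and is supported in $(-1,1)$.

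### B. Preliminary results

*1) Hoffman's bound [16].* If $K(t)\neq\emptyset$, then
$$\operatorname{dist}(x,K(t))\le C\max_i\,(-h_i(t,x))_+ .$$

*2) Projections.* The matrices $(A^\top DA)^{-1}A^\top D$ are bounded uniformly over all positive diagonal matrices $D$ [17]. Also, let $\Pi_I$ be the orthogonal projector onto the span of $\{a_i:i\in I\}$, with $\Pi_\emptyset=0$. Since there are finitely many index sets,
$$|\Pi_Ix|\le C\max_{i\in I}|a_i^\top x|.\tag{3}$$

*3) Intermediate derivatives.* On an interval $J$ of length $\rho$, Taylor's formula and the equivalence of norms on polynomials give
$$\rho^k\|f^{(k)}\|_J\le C\bigl(\|f\|_J+\rho^n\|f^{(n)}\|_J\bigr),\quad 0\le k\le n.\tag{4}$$
If $f\ge0$ and $|\ddot f|\le M$ on $\mathbb R$, then $\dot f^2\le2Mf$. This is Glaeser's inequality [18].

*4) Polytopes [19].* A polytope of dimension at least three that is both simple and simplicial is a simplex.

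## III. Logarithmic barrier and constraint geometry

The BLF of [3] is, up to a constant, a weighted sum of the terms $-\log h_i$, with weights that place its minimum on the reference. Since no reference is given here, we use equal weights and let
$$c(t)=\arg\min_y\Bigl\{-\sum_i\log h_i(t,y)\Bigr\},\qquad \sigma(t)=h(t,c(t)).$$
The point $c(t)$ is the analytic center of $K(t)$ [20]. It is characterized by $\sum_i a_i/\sigma_i=0$ and is as smooth as $b$.

### A. Regularity of the minimizer

**Lemma 1.** Suppose that $b\in\mathcal C^2(\mathbb R)$, that $|\ddot b_i|\le1$, and that every $K(t)$ has nonempty interior. Then, for all $x,t,s,i$:

a. $|a_i^\top(x-c(t))|\le N\sigma_i(t)+C\max_j(-h_j(t,x))_+$.

b. $|\ddot c(t)|\le C$ and $\sigma_i(t)\le2\sigma_i(s)+C|t-s|^2$.

*Proof.* a. For $x\in K(t)$, stationarity gives $\sum_ih_i(t,x)/\sigma_i=N$. Hence $0\le h_i\le N\sigma_i$, and $a_i^\top(x-c)=\sigma_i-h_i$ obeys the bound. Hoffman's bound extends it to all $x$.

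b. Put $\Sigma=\operatorname{diag}\sigma$ and $Q=(A^\top\Sigma^{-2}A)^{-1}A^\top\Sigma^{-2}$, so that $Q$ is bounded by $C$. Differentiating the stationarity condition twice gives
$$\dot\sigma=(\mathrm{Id}-AQ)\dot b,\qquad \ddot c=Q\bigl(\ddot b-2(\dot\sigma_i^2/\sigma_i)_i\bigr).$$
It suffices to prove $\dot\sigma_i^2\le C\sigma_i$, since this bounds $\ddot c$ and makes $\sqrt{\sigma_i}$ Lipschitz.

Fix $t$ and $i$. Let $\ell^\top$ be the $i$th row of $\mathrm{Id}-AQ$, and put $\hat\lambda_j=\sigma_i/\sigma_j$. Then $A^\top\ell=0$ and $\hat\lambda\in\Lambda$. The matrix $\Sigma^{-1}(\mathrm{Id}-AQ)\Sigma$ is an orthogonal projector, so $|\ell_j|\le\hat\lambda_j$. Together with the bound on $Q$, this gives
$$|\ell_j|\le C_1\min\{1,\hat\lambda_j\}.$$

Let $\lambda^{(r)}$ generate the extreme rays of $\Lambda$, each scaled so that its smallest nonzero entry is $1$. Write $\hat\lambda=\sum_r\alpha_r\lambda^{(r)}$ with $\alpha_r\ge0$, and set $\lambda=\sum_r\min\{1,\alpha_r\}\lambda^{(r)}$. For each $j$, either some contributing $\alpha_r$ is at least $1$, or $\lambda_j=\hat\lambda_j$. Therefore
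$$\min\{1,\hat\lambda_j\}\le\lambda_j\le C\min\{1,\hat\lambda_j\}.$$
It follows that $\lambda^\pm=C_1\lambda\pm\ell$ belong to $\Lambda$.

The functions $f_\pm(s)=(\lambda^\pm)^\top b(s)=(\lambda^\pm)^\top\sigma(s)$ are nonnegative on $\mathbb R$. They satisfy $|\ddot f_\pm|\le C$ and $f_\pm(t)\le C\sigma_i(t)$. Since $2\dot\sigma_i(t)=\dot f_+(t)-\dot f_-(t)$, Glaeser's inequality completes the proof. ∎

**Remark 1.** Uniform bounds on first derivatives of central solutions appear in [21]. For a scalar output, the existence of a path with bounded second derivative between the bounds is a case of Ilmanen's lemma [22]. What matters below is that $c(t)$ is determined by $b(t)$ alone.

### B. Simplicial constraints

Let $\pi:\mathbb R^N\to\mathbb R^N/\operatorname{Im}A$ be the quotient map, and let $\mathcal P=\pi(\mathbb R^N_+)$. The system $Ay\le\beta$ is solvable exactly when $\pi\beta\in\mathcal P$. The polyhedral cone $\mathcal P$ is dual to $\Lambda$. Hence it is pointed and full-dimensional, and it is simplicial exactly when $A$ is.

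**Lemma 2.** If $A$ is simplicial, there is a matrix $L$ such that $AL\beta\le\beta$ whenever $Ay\le\beta$ is solvable.

*Proof.* The generators of $\mathcal P$ form a basis. Sending each to a nonnegative preimage defines a linear map $R$ with $\pi R=\mathrm{Id}$ and $R\mathcal P\subset\mathbb R^N_+$. Define $L$ by $AL\beta=\beta-R\pi\beta$. ∎

### C. Non-simplicial constraints

We next show that every other $A$ admits two constraint profiles that differ by a constant vector and force different accelerations. Let $v(s)=(1,s,s^2)^\top$ and
$$\mathcal L=\{M\in\mathbb R^3:M_0\ge0,\ M_2\ge0,\ M_0M_2\ge M_1^2\}.$$
This cone is linearly isomorphic to a circular cone. Its boundary rays are spanned by the vectors $v(s)$ and by $(0,0,1)^\top$. For distinct $s_1,\dots,s_4$, the only linear relation among the $v(s_k)$ is, up to scale,
$$\sum_kd_kv(s_k)=0,\qquad d_k=\prod_{l\ne k}(s_k-s_l)^{-1}.\tag{5}$$

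**Lemma 3.** If $A$ is not simplicial, there exist distinct $s_1,\dots,s_4\in\mathbb R$, vectors $g_1,\dots,g_4\in\mathbb R^N_+$ and $\bar y\in\mathbb R^m$, and a matrix $W\in\mathbb R^{3\times N}$ with
$$WA=0,\qquad Wg_k=v(s_k),\qquad \sum_kd_kg_k=A\bar y.$$
Moreover, each column $W_j$ is either a nonnegative multiple of some $v(s_k)$ or an interior point of $\mathcal L$.

*Proof.* We first reduce to three dimensions by the retract argument of Aubrun, Lami and Palazuelos [23]. Call $\mathcal P'$ a *retract* of $\mathcal P$ if there are linear maps $\iota,R$ with $\iota\mathcal P'\subset\mathcal P$, $R\mathcal P\subset\mathcal P'$ and $R\iota=\mathrm{Id}$. This relation is transitive and passes to dual cones by transposition.

Every facet $\mathcal P\cap\ker\lambda$, where $\lambda\ge0$ on $\mathcal P$, is a retract. Indeed, choose $e$ with $\lambda(e)=1$ and $f$ in the relative interior of the facet. For large $M$, the map $Rx=x+\lambda(x)(Mf-e)$ fixes the facet and sends every generator of $\mathcal P$ into it.

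If a non-simplicial cone has dimension at least four, then it or its dual has a non-simplicial facet, by Section II-B4. By induction, $\mathcal P$ has a three-dimensional retract $\mathcal P'$ with at least four extreme rays.

Take generators $e_1,e_2,e_3$ of three consecutive extreme rays of $\mathcal P'$ as a basis. Every other extreme ray has coordinates $x_1,x_3>0$ and $x_2<0$. Choose $\gamma>0$ so that the numbers $|x_2|/x_1+\gamma|x_2|/x_3$ are distinct on these other rays, and let $\gamma'$ be the largest of them. The quadratic form
$$q(x)=\gamma'x_1x_3+x_2(x_3+\gamma x_1)$$
vanishes on exactly four extreme rays and is positive on the rest. The isomorphism
$$\Psi x=\bigl(x_3+\gamma x_1,\ x_1,\ (\gamma'x_1+x_2)/(\gamma\gamma')\bigr)$$
gives $M_0M_2-M_1^2=q(x)/(\gamma\gamma')$ and maps every extreme ray into $\mathcal L$.

A positive combination of two nonproportional points of $\mathcal L$ is interior. Hence $\Psi\mathcal P'$ meets the boundary of $\mathcal L$ in exactly four rays. After composing $\Psi$ with an automorphism of $\mathcal L$, these are spanned by $v(s_1),\dots,v(s_4)$.

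Put $W=\Psi R\pi$, and choose $g_k\ge0$ with $\pi g_k=\iota\Psi^{-1}v(s_k)$. The columns of $W$ lie in $\Psi\mathcal P'$, and (5) gives $\pi\sum_kd_kg_k=0$. ∎

For small $\mu\ge0$, define
$$\beta^\mu(s)=\sum_k\Bigl(s^2-2s_ks+\frac{s_k^2}{1+\mu d_k}\Bigr)g_k.\tag{6}$$

**Lemma 4.** Let $n\ge3$ and let $A$ be non-simplicial. There exist $\nu>0$, with $1+\nu d_k\ge1/2$ for all $k$, and $\zeta\in(0,1)$ such that no two trajectories $Y^0,Y^\nu$ on $[-1/\zeta,1/\zeta]$ satisfy
$$
\begin{gathered}
AY^\mu\le\beta^\mu+\zeta\mathbf 1,\quad |(Y^\mu)^{(n)}|\le\zeta\quad(\mu=0,\nu),\\
|\ddot Y^0(0)-\ddot Y^\nu(0)|\le\zeta .
\end{gathered}\tag{7}
$$

*Proof.* Write $\alpha_k=1+\mu d_k$ and $s_k'=s_k/\alpha_k$. For small $\mu$ the $s'_k$ are distinct. Let $d_k'$ be their coefficients in (5). There is a linear map $\Theta$ with $\Theta v(s_k)=(d_k'/d_k)v(s_k')$ for all four $k$, and it tends to the identity as $\mu\to0$. Fix $\nu$ so small that, for $\mu\in\{0,\nu\}$, we have $\alpha_k\ge1/2$ and $d_k'/d_k>0$, and $\Theta$ maps the interior columns of $W$ into the interior of $\mathcal L$.

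Let $Y$ be a polynomial with $H=\beta^\mu-AY\ge0$ on $\mathbb R$. By Assumption 1, its degree is at most two. From Lemma 3 and (5),
$$\sum_jH_j(s)W_j=\sum_k\alpha_k(s-s_k')^2v(s_k).\tag{8}$$
Pair a polynomial $f=f_0+f_1s+f_2s^2$ with $M\in\mathbb R^3$ by $\langle f,M\rangle=\sum_if_iM_i$, so that $\langle f,v(s)\rangle=f(s)$. For nonzero $f\ge0$, this pairing is nonnegative on $\mathcal L$ and positive on its interior.

Apply the bilinear form $(f,M)\mapsto\langle f,\Theta M\rangle$ to both sides of (8). The right side gives zero, so $\langle H_j,\Theta W_j\rangle=0$ for every $j$. Thus $H_j=0$ for the interior columns, and $H_j$ is a multiple of $(s-s_k')^2$ when $W_j$ is a positive multiple of $v(s_k)$.

Define $\omega^k\in\mathbb R^N$ by $W_j=\omega^k_jv(s_k)$ for the columns on that ray, and $\omega_j^k=0$ otherwise. Then $(\omega^k)^\top H=\alpha_k'(s-s_k')^2$ for some numbers $\alpha'_k$. By (8) and (5), the four polynomials $(\alpha_k'-\alpha_k)(s-s_k')^2/d_k$ coincide. Since the $s_k'$ are distinct, they vanish. Comparing leading coefficients for $k=1$ gives
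$$(\omega^1)^\top\Bigl(\sum_kg_k-\tfrac12A\ddot Y\Bigr)=1+\mu d_1.\tag{9}$$
The vector $\omega^1$ does not depend on $\mu$, and $d_1\neq0$. Hence feasible polynomials for $\mu=0$ and $\mu=\nu$ never have the same second derivative.

Now suppose that (7) is solvable along a sequence $\zeta\to0$. Then $|Y^\mu(s)|\le C(1+s^2)$. By (4) and the Arzelà–Ascoli theorem, a subsequence converges locally in $\mathcal C^{n-1}$. The limits are feasible polynomials, and their second derivatives agree because $n-1\ge2$. This contradicts (9). ∎

## IV. Control design and analysis

The design first builds a smooth path that starts at $\xi_0$ and is nearly feasible. It then repairs this path on short windows, over which the constraints can be predicted accurately.

*Step 1 (forecast and scaling).* At time $t$, extend $b$ beyond $t+T$ by its Taylor polynomial of degree $n-1$ at that point, and call the result $\hat b_t$. Since $\tau/2-T\le\varepsilon^{1/n}/2$, every component satisfies
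$$|\hat b_{t,i}-b_i|\le\varepsilon/4\quad\text{on }[t,t+\tau/2].\tag{10}$$

Let $P$ be the polynomial of degree less than $n$ with initial state $\xi_0$. Let $H_i$ be the Taylor polynomial of degree $n-1$ of $h_i(t,P(t))$ at $0$. The number
$$U_0=\max_i\sup_{t>0}\ (-H_i(t))_+/t^n$$
is known at time $0$. The $i$th slack of every feasible trajectory from $\xi_0$ is nonnegative and has Taylor polynomial $H_i$. Hence $U_0\le1+U^*$. Also, $h_i(t,P(t))\ge-(U_0+1)t^n$.

For $\theta\in[\tau/2,1/2]$, put $\kappa=4+U_0\theta^{n-2}$. Replace $y(t)$ by $y(\theta t)/(\kappa\theta^2)$, and rescale $b$, $P$ and $\varepsilon$ in the same way. This divides efforts by $\kappa\theta^{2-n}$. Since $\kappa\theta^2\ge\tau^2\ge\varepsilon$, the scaled data satisfy
$$|\ddot b_i|\le1,\qquad h_i(t,P(t))\ge-t^n\ \ (t\ge0),\qquad \varepsilon\le1.\tag{11}$$
Steps 2–4 use these units. The scaled polytope may be very wide in some directions and very thin in others.

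*Step 2 (transfer to the center).* Fix a smooth kernel $\varrho$ supported in $(0,1)$, with $\int\varrho=1$ and $\int s\varrho(s)\,ds=0$. The convolution $\tilde c=\varrho*c$ uses only the past. By Lemma 1,
$$|\tilde c-c|\le C,\qquad |\tilde c^{(n)}|=|\varrho^{(n-2)}*\ddot c|\le C.$$
Let $p$ be the Taylor polynomial of degree $n-1$ of $P-\tilde c$ at $0$. This offset will be removed on a separate time scale for each width of the polytope.

Put $w_i=1+\sigma_i(0)$, and order the constraints so that $w_1\le\dots\le w_N$. Write $\Pi_l=\Pi_{\{1,\dots,l\}}$, so that $\Pi_0=0$ and $\Pi_N=\mathrm{Id}$. The function $\varphi(s)=1-\chi(s)(1-s^n)$ satisfies
$$\min\{1,s^n\}\le\varphi(s)\le\min\{1,2^ns^n\},\qquad s\ge0.$$
For a constant $\Gamma\ge2$, define
$$\varphi_l(t)=\varphi\bigl((\Gamma^l/w_l)^{1/n}t\bigr),\qquad \mu_l=\prod_{k=l}^N(1-\varphi_k),$$
$$z=\tilde c+\sum_{l=1}^N\mu_l\,(\Pi_l-\Pi_{l-1})\,p.\tag{12}$$

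**Lemma 5.** For a suitable $\Gamma=\Gamma(A,n)$, the path $z$ has the same initial state as $P$, satisfies $\|z^{(n)}\|\le C$, and obeys
$$h_i(t,z(t))\ge\min\{\sigma_i(t),t^n\}-C,\qquad t\ge0.\tag{13}$$

*Proof.* Until $\Gamma$ is fixed, the constants below do not depend on it. Since $|\tilde c+p-P|\le Ct^n$, (11) gives $h_i(t,\tilde c+p)\ge-Ct^n$. Lemma 1 then yields
$$|a_i^\top p(t)|\le N\sigma_i(t)+C+Ct^n\le C(w_i+t^n).$$
By (3),
$$|\Pi_lp(t)|\le C(w_l+t^n),\qquad \varphi_l(t)|\Pi_lp(t)|\le C\Gamma^lt^n.\tag{14}$$

We have $a_i^\top\Pi_l=a_i^\top$ for $l\ge i$. Summation by parts gives
$$a_i^\top(z-\tilde c)=\mu_i\,a_i^\top p-\sum_{l<i}(\mu_{l+1}-\mu_l)\,a_i^\top\Pi_lp,$$
where $0\le\mu_{l+1}-\mu_l=\mu_{l+1}\varphi_l\le\mu_i\varphi_l$. Consequently,
$$h_i(t,z)\ge(1-\mu_i)\,h_i(t,\tilde c)-C_2\,\mu_i\Gamma^{i-1}t^n.\tag{15}$$
If $\mu_i(t)=0$, the right side is at least $\sigma_i(t)-C$.

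If $\mu_i(t)>0$, then $t^n<w_i/\Gamma^i$, and so $t^2\le\Gamma^{-2/n}w_i$. For large $\Gamma$, Lemma 1b gives $\sigma_i(t)\ge w_i/4-1$. Moreover, $1-\mu_i\ge\varphi_i\ge\Gamma^it^n/w_i$. Thus the right side of (15) is at least
$$(\Gamma^i/4-C_2\Gamma^{i-1})t^n-C.$$
Fixing a sufficiently large $\Gamma\ge4(C_2+1)$ proves (13).

The function $\mu_l$ vanishes for $t\ge w_l^{1/n}$, and $|\mu_l^{(k)}|\le Cw_l^{-k/n}$ because the widths are ordered. On $[0,w_l^{1/n}]$, (4) and (14) give $|\Pi_lp^{(k)}|\le Cw_l^{1-k/n}$. The Leibniz rule now bounds the $n$th derivative of each term in (12) by $C$. Finally, $\mu_l=1-O(t^n)$, so $z$ has the initial state of $\tilde c+p$, which is that of $P$. ∎

*Step 3 (local repair).* After a bounded time, the path $z$ can fail only in directions where the polytope is thin. In those directions it can copy any feasible trajectory.

**Lemma 6.** There is a constant $t_*=t_*(A,n)$ with the following property. For each $s\ge t_*$ there is an index set $I$, determined by $\sigma(s)$, such that, for every trajectory $y^\circ$ on $J=[s,s+1]$ with margin $\varepsilon$, the trajectory
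$$r=z+\Pi_I(y^\circ-z)\tag{16}$$
has margin $\varepsilon$ and satisfies
$$\|r-z\|_J\le C,\qquad\|r^{(n)}\|_J\le C+\|(y^\circ)^{(n)}\|_J.$$

*Proof.* Let $B\ge2$. One of the $N+1$ intervals $(B^k,B^{k+1}]$, $0\le k\le N$, contains none of the numbers $\sigma_i(s)$. For the first such $k$, put $I=\{i:\sigma_i(s)\le B^k\}$.

By (13), $z$ violates each constraint by at most $C$. Lemma 1 therefore gives $|a_i^\top(y^\circ-z)|\le CB^k$ on $J$ for $i\in I$. By (3), $|r-z|\le CB^k$, with $C$ independent of $B$.

For $i\in I$ we have $h_i(t,r)=h_i(t,y^\circ)\ge\varepsilon$. For $i\notin I$, Lemma 1b gives $\sigma_i\ge B^{k+1}/2-C$ on $J$. With $t_*=B^{(N+1)/n}$, (13) yields
$$h_i(t,r)\ge B^{k+1}/2-C-CB^k.$$
Fix $B$ so large that this is at least $1\ge\varepsilon$. The derivative bound follows from (16) and Lemma 5. ∎

*Step 4 (planning and blending).* Take $\theta=\tau/2$, $t_j=j/2$ and $J_j=[t_j,t_j+1]$. At time $t_j$, let $q_j$ be the Taylor polynomial of degree $n-1$ of $z$ at $t_j$, and consider the convex problem
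$$
\begin{aligned}
&\text{minimize}&&\|r^{(n)}\|_{J_j}+\|r-q_j\|_{J_j}\\
&\text{subject to}&&\hat b_{t_j}-Ar\ge\tfrac34\varepsilon\mathbf 1\ \text{ on }J_j.
\end{aligned}\tag{17}
$$
For $j=0$, the initial state of $r$ is also prescribed to be that of $P$. By a fixed rule, select a feasible plan $y_j$ whose cost is within $1$ of the infimum.

Let $\psi:[0,\infty)\to[0,1]$ be smooth, zero near $0$, and equal to $1$ on $[1/4,\infty)$. Set $y=y_0$ on $[0,1/2]$ and
$$y=y_{j-1}+\psi(t-t_j)(y_j-y_{j-1})\quad\text{on }[t_j,t_{j+1}],\ j\ge1.\tag{18}$$
After undoing the scaling, the input is $u=G^{-1}(y^{(n)}-F)$. Applying (4) to $y_j-y_{j-1}$ shows that, for any choice of plans,
$$\|y^{(n)}\|\le C\sup_j\bigl(\|y_j^{(n)}\|_{J_j}+\|y_j-z\|_{J_j}\bigr).\tag{19}$$

The following results are stated in the original units.

**Theorem 1.** Let $n\ge2$, and let Assumptions 1 and 2 hold. Steps 1–4 define a controller with preview $T$ which, on every task, keeps the margin $\varepsilon/2$ and satisfies
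$$\|y^{(n)}\|\le C\bigl(U^*(\xi_0,b)+\tau^{2-n}\bigr).\tag{20}$$

*Proof.* Work in scaled units, and let $\hat U$ be one plus the scaled value of $U^*$. Choose a trajectory $y^*$ with the given initial state, margin $\varepsilon$, and effort at most $\hat U$.

By (10), every trajectory with margin $\varepsilon$ satisfies the inequality in (17). By Lemma 5, $\|z-q_j\|_{J_j}\le C$. If $t_j\le t_*$, take $r=y^*$. Since $y^*$ and $z$ have the same initial state,
$$\|r-z\|_{J_j}\le C\hat U(t_*+1)^n\le C\hat U.$$
If $t_j>t_*$, take $r$ from Lemma 6 with $y^\circ=y^*$. In both cases (17) is feasible, with value at most $C\hat U$. The trajectory $y^*$ serves only in this estimate and is not used by the controller.

By (10), each selected plan has true margin at least $\varepsilon/2$, and so does the convex combination (18). By (19), the scaled effort is at most $C\hat U$. In the original units this bound becomes
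$$C(\kappa\theta^{2-n}+U^*)=C(4\theta^{2-n}+U_0+U^*).$$
This proves (20), since $U_0\le1+U^*$ and $\tau\le1$. Each plan is chosen from the information available when its window begins, as Definition 2 requires. ∎

**Theorem 2.** Let $n\ge3$, let Assumptions 1 and 2 hold, and suppose that $A$ is not simplicial. There are $c_0,\tau_0>0$, depending only on $A$ and $n$, with the following property. If $\tau\le\tau_0$, then for every controller with preview $T$ and every $\bar t\ge2$, there is a task with $\xi_0=0$ and $U^*\le1$ on which
$$\|y^{(n)}\|_{[\bar t-1,\bar t+1]}\ge c_0\,\tau^{2-n}.\tag{21}$$

*Proof.* Take the data of Lemmas 3 and 4. For $\eta>0$ and $\delta\in(0,1]$, put $S=\tanh(t-\bar t)$ and $\chi_\delta=\chi((t-\bar t)/\delta^{2/n})$. For $\mu\in\{0,\nu\}$, define
$$b^\mu=\varepsilon\mathbf 1+\eta\sum_k\Bigl[S^2-2s_k\delta S+\delta^2s_k^2\Bigl(1-\chi_\delta+\frac{\chi_\delta}{1+\mu d_k}\Bigr)\Bigr]g_k,$$
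$$y^\mu_*=-\eta\mu\,\chi(t-\bar t)\,S^2\,\bar y .$$
The derivatives of $\delta^2\chi_\delta$ up to order $n$ are bounded uniformly in $\delta$. We can therefore fix $\eta=\eta(A,n)$ so that $b^\mu$ obeys the bounds of Assumption 2 and $y_*^\mu$ has effort at most $1$. Now set $\delta^2=2\varepsilon/(\eta\zeta)$ and $\tau'=T+\delta^{2/n}$. For small $\tau_0$, the number $\delta$ is as small as we wish, and
$$\delta\le\tau'\le C\tau\le1.$$

We first verify that both pairs $(0,b^\mu)$ are tasks with $U^*\le1$. Since $A\bar y=\sum_kd_kg_k$, the slack $b^\mu-Ay^\mu_*$ is obtained from $b^\mu$ by multiplying $S^2$ in the $k$th bracket by $1+\mu d_k\chi(t-\bar t)\ge1/2$. For $|t-\bar t|\le\delta^{2/n}/2$, both cutoffs equal $1$, and the resulting bracket is
$$(1+\mu d_k)\Bigl(S-\frac{\delta s_k}{1+\mu d_k}\Bigr)^2\ge0.$$
Elsewhere $|S|\ge\delta^{2/n}/4\ge4\delta\max_k|s_k|$, because $n\ge3$ and $\delta$ is small. There the bracket is at least $S^2/2-2\delta|s_kS|\ge0$. Thus $y^\mu_*$ has margin $\varepsilon$ on all of $\mathbb R$, and its initial state is zero.

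Let $y^0,y^\nu$ be the trajectories produced by the controller, and let $V$ be the larger of their efforts on $[\bar t-1,\bar t+1]$. The functions $b^0,b^\nu$ agree until $\bar t-\delta^{2/n}$, so $y^0,y^\nu$ agree until $\bar t-\tau'$. Hence
$$|\ddot y^0(\bar t)-\ddot y^\nu(\bar t)|\le2V\tau'^{\,n-2}.$$

Put $Y^\mu(s)=y^\mu(\bar t+\delta s)/(\eta\delta^2)$ for $|s|\le1/\zeta$. For small $\delta$, we have $\chi_\delta=1$ on this range, and
$$AY^\mu(s)\le\tfrac\zeta2\mathbf 1+\beta^\mu\bigl(\delta^{-1}\tanh\delta s\bigr)\le\beta^\mu(s)+\zeta\mathbf 1.$$
Furthermore,
$$|(Y^\mu)^{(n)}|\le V\delta^{n-2}/\eta,\qquad|\ddot Y^0(0)-\ddot Y^\nu(0)|\le2V\tau'^{\,n-2}/\eta.$$
If $2V\tau'^{\,n-2}\le\eta\zeta$, then (7) holds, contrary to Lemma 4. This proves (21). ∎

**Theorem 3.** Let $n\ge2$, let Assumptions 1 and 2 hold, and suppose that $A$ is simplicial. There is a controller with preview $T$ which, on every task, keeps the margin $\varepsilon/2$ and satisfies
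$$\|y^{(n)}\|\le C(1+U^*)\,\tau^{-\frac{n(n-2)}{2n-2}},\qquad\|y^{(n)}\|_{[1,\infty)}\le C.$$

*Proof.* Put $\bar U=1+U^*$. By Lemma 2, the trajectory $y^\circ=L(b-\varepsilon\mathbf 1)$ has margin $\varepsilon$ for $t\ge0$. It needs no preview and has effort at most $C$. It remains to reach this trajectory from $\xi_0$.

At each time $t=j\tau/4$, select a plan on $[0,t+\tau/2]$ that starts at $\xi_0$ and has forecast margin $3\varepsilon/4$ on $[t,t+\tau/2]$. Choose it with effort within $1$ of the infimum, hence at most $\bar U$. Blend these plans as in (18), on the time scale $\tau/2$, to obtain a trajectory $y^\flat$ with margin $\varepsilon/2$. The $k$th derivatives of two plans differ by at most $2\bar Ut^{n-k}$, so
$$|(y^\flat)^{(n)}(t)|\le C\bar U(1+t/\tau)^n.$$

Now perform Steps 1–3 with $\theta=\frac12\tau^{n/(2n-2)}$. Since $\theta^{2n-2}\le\tau^n$, the scaled effort of $y^\flat$ on $[0,t_*+1]$ is at most $C\bar U/\kappa$. As $y^\flat$ and $z$ have the same initial state, their distance on this interval is at most $C(1+\bar U/\kappa)$.

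In (18), use $y_j=y^\flat$ for $t_j\le t_*$, and use (16) with the above $y^\circ$ afterwards. At any time $t$, these plans require only the information available at $t$. By (19), the effort in the original units is at most
$$C(\kappa+\bar U)\theta^{2-n}\le C\bar U\theta^{2-n}.$$

Finally, in the original units, replace $y$ by $y+\psi(t)(y^\circ-y)$. This preserves the initial state and the margin. Both $y$ and $y^\circ$ are bounded by $C$, so (4) shows that the effort bound changes only by a constant factor. The new trajectory equals $y^\circ$ for $t\ge1$. ∎

**Corollary 1.** Let $n\ge3$, and let $\Phi(\varepsilon,T)$ be the infimum, over controllers with preview $T$, of the worst effort on tasks with $U^*\le1$. As $\tau\to0$, the quantity $\Phi$ is of exact order $\tau^{2-n}$ if $A$ is not simplicial, and is $o(\tau^{2-n})$ if $A$ is simplicial.

*Proof.* Combine Theorems 1–3, noting that $n/(2n-2)<1$. ∎

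**Corollary 2.** Suppose that, on the set $Ay\le\mathbf 1$, the matrices $G$ and $G^{-1}$ in (2) are bounded by a constant $M$, and
$$|F(\xi)|\le M\Bigl(1+\sum_{k=1}^{n-1}|y^{(k)}|^{(n-1)/k}\Bigr).\tag{22}$$
Then Theorems 1–3 hold with $u$ in place of $y^{(n)}$, including in the definition of $U^*$. The constants now depend on $M$ as well, and the condition $U^*\le1$ in Theorem 2 becomes $U^*\le C$.

*Proof.* Take a feasible trajectory and a unit interval $J$, and put $V=1+\|y^{(n)}\|_J$. Since $|y|\le C$, applying (4) on subintervals of length $V^{-1/n}$ gives $\|y^{(k)}\|_J\le CV^{k/n}$. Thus $\|F\|_J\le CV^{1-1/n}$. By (2) and Young's inequality, $V$ and $1+\|u\|_J$ bound each other up to constants. The claims follow, after decreasing $\tau_0$ if necessary. ∎

**Remark 2.** Bounded matched disturbances add only a proportional term to (20). Suppose that $y^{(n)}=v+d$, where $v=F+Gu$ and $|d|\le D$. Let $y_r$ be the trajectory of Theorem 1, put $e=y-y_r$, and apply
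$$v=y_r^{(n)}-\sum_{k<n}\binom nk\rho^{n-k}e^{(k)},\qquad\rho^n=4D/\varepsilon.$$
Then $(\mathrm d/\mathrm dt+\rho)^ne=d$ with zero initial state, so $|e^{(k)}|\le2^k\rho^{k-n}D$. The margin $\varepsilon/4$ is kept, and $|v-y_r^{(n)}|\le3^nD$.

## V. Illustrative Examples

We revisit the two plants of [3] under moving bounds. The conclusions are analytical and involve no simulation.

In output coordinates, the second-order plant reads
$$\ddot y=0.3y\dot y-0.01y^3-0.2y+(1+y^2)u.$$
It satisfies the hypotheses of Corollary 2. For any fixed number of bounds obeying Assumptions 1 and 2, a controller with no preview achieves $\|u\|\le C(1+U^*)$, however closely the bounds approach one another.

The third-order plant reads
$$y^{(3)}=(2-6y)\dot y^2+(2y-3y^2)\ddot y+u,$$
and it satisfies the same hypotheses. With one lower and one upper bound, $\Lambda$ is a ray. By Theorem 3, the input can then be bounded independently of $\varepsilon$ after one unit of time.

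With two lower and two upper bounds, $\Lambda$ has dimension three and four extreme rays. The worst-case input on tasks of bounded clairvoyant effort is then of exact order
$$\frac1{T+\varepsilon^{1/3}}.$$
The mechanism can be seen explicitly. In the magnified coordinates of the proof of Theorem 2, consider
$$Y\ge-s^2+2s_ks-\frac{s_k^2}{1+\mu}\quad(s_k=-3,\,1),$$
$$Y\le s^2-2s_ks+\frac{s_k^2}{1-\mu}\quad(s_k=-1,\,3).$$
The parabola $Y=\mu s^2$ touches the lower and upper bounds alternately. The contact points are $-3,-1,1,3$ for $\mu=0$, and $-9/4,-3/2,3/4,9/2$ for $\mu=1/3$. By (5), a quadratic with weakly alternating signs at four points vanishes. So in each case no other quadratic is feasible.

In physical units the two situations differ only by offsets of order $\varepsilon$, yet they require accelerations that differ by a fixed amount. Bounds with bounded third derivatives can conceal these offsets until a time of order $\varepsilon^{1/3}$ before the passage. The controller must then change its acceleration within a time of order $T+\varepsilon^{1/3}$.

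## VI. Conclusion

For known strict feedback systems under smoothly moving polytopic constraints with fixed normals, we constructed a controller with preview $T$ that keeps half the margin of a clairvoyant planner, from the same initial state, with effort at most $C(U^*+\tau^{2-n})$. At order two the additional term is a constant. From order three onwards it grows as the margin and the preview shrink, and its order is optimal exactly for non-simplicial constraints. In that case no choice of barrier function can remove it.

The constants have not been optimized, and the controller solves a convex problem on each window rather than evaluating a closed formula. The optimal transient exponent in the simplicial case is not determined here, and curved constraints and rotating normals are not covered.
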